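# A short proof of principle for Wavelet Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet Monte Carlo (WMC) carries a particle from an initial density to a target density by random jumps. We give a short proof that it stops almost surely and returns an exact sample, provided that the two densities have the same normalising constant and that the wavelet expansion of their difference converges to it absolutely in $L_1$. The proof is one application of the product rule. It needs no discretisation of time, no iteration of an integral equation and no separate argument against explosion. The same calculation bounds the sampling error caused by truncating the expansion. In one dimension, for smooth compactly supported wavelets, this error decays geometrically if the difference and its derivative decay at an integrable power rate. The fine-scale rate $2^{-r}$ associated with $r$ vanishing moments holds when $r$ derivatives decay in this way. An example shows that one derivative is not enough when $r\ge2$.

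**Keywords** Backward equation · Jump process · Statistical sampling algorithm · Wavelet decomposition

## 1 Introduction

A sampler that moves particles a random number of times must be shown to stop, and to stop in the right distribution. When the jump rates are unbounded, these two questions are usually settled by different arguments.

The *survival* WMC algorithm (sWMC) of Cironis (2019) and Gilks, Cironis and Barber (2023), the latter cited below as GCB, is such a sampler. The main result of GCB is that sWMC samples the target exactly. They also show that the $L_1$ error from using finitely many wavelet scales decays geometrically. For exactness, they analyse a one-jump algorithm, iterate it over $n$ time steps with perturbed densities, and let $n\to\infty$. Their main text does not prove that the output laws converge to that of sWMC, or that sWMC stops.

The simplest complete argument that we have found for a process of this type is that of Georgii and Tumulka (2005), written for Bell's jump process on a countable space. They identify the law of the process as the minimal solution of a forward integral equation. They then check that the intended density is another solution, and so dominates that law. The domination bounds the expected number of jumps, which excludes explosion, and a comparison of total masses finishes the proof. For a related non-explosion criterion in the stationary case, see Anderson et al. (2018).

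Here we replace these stages by one identity. We take the probability that the algorithm, started at a given time and place, eventually returns a point of a given set. We multiply it by the interpolating density and differentiate in time. This probability lies in $[0,1]$ whether or not the algorithm can run for ever, so termination comes out as a special case of the identity.

The tools are classical. Pairing a forward equation with its adjoint is Holmgren's method, and bounded solutions of the backward equation underlie the explosion criterion of Reuter (1957). The backward equation for general jump processes is treated by Feinberg et al. (2014). Kan et al. (2026) use the pairing to bound the errors of discrete diffusion samplers on finite state spaces with integrable rates, where explosion cannot occur. Our contribution is to observe that, for sWMC, the pairing is the whole proof, including termination, zeros of the densities and truncation. The wavelet estimates use the standard cancellation arguments found in Meyer (1992).

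Section 2 sets out the assumptions. Section 3 describes sWMC and proves that it is exact. Section 4 treats a finite range of scales and corrects the hypothesis needed for the fine-scale rate. Section 5 deals with higher dimensions, Sect. 6 concludes, and the Appendix contains the wavelet estimates. No result of GCB is used.

## 2 Wavelet theory

Let $g_0$ and $g_1$ be the initial and target densities: non-negative Borel functions with a common integral $c_g\in(0,\infty)$. Put

$$h=g_1-g_0,\qquad g_t=g_0+th,\quad 0\le t\le1.$$

We write $z^+$ and $z^-$ for the positive and negative parts of $z$, and $\mathbb I_B$ for the indicator of a set $B$.

On $\mathbb R$, the conditions of GCB on the mother wavelet $\psi$ and on $h$ are as follows.

- (i) $\psi$ vanishes outside $(0,a)$, for an integer $a>1$.
- (ii) $\int x^\ell\psi(x)\,dx=0$ for $0\le \ell<r_\psi$, where $r_\psi\ge1$.
- (iii) $\psi^{(\ell)}$ is continuous and $|\psi^{(\ell)}|\le C_\psi$ for $0\le\ell\le r_\psi$.
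- (iv) The functions $\psi_{ji}(x)=2^{j/2}\psi(2^jx-i)$, $j,i\in\mathbb Z$, form an orthonormal basis of $L_2(\mathbb R)$.
- (v) $\int h=0$.
- (vi) $|h^{(\ell)}(x)|\le C_h(1+|x|)^{-s_h}$ for $\ell\in\{0,1\}$, where $s_h>1$.

In (iv) we have included completeness, which GCB also use. Let $\tilde h_{ji}=\int h\psi_{ji}$. For exactness GCB further require $h$ to lie in the Besov space $\dot B^0_{1,1}$, which they use in the form

$$\sum_{j,i}2^{-j/2}|\tilde h_{ji}|<\infty,\qquad h=\sum_{j,i}\tilde h_{ji}\psi_{ji}\quad\text{a.e.}\tag{1}$$

Since $\|\psi_{ji}\|_1=2^{-j/2}\|\psi\|_1$, this says that the expansion converges to $h$ absolutely in $L_1$. We show in Sect. 3 that (1) suffices for exactness, without the smoothness or decay in (vi). We show in Sect. 4 that (1) follows from (i)–(vi).

## 3 Continuous-time WMC

The algorithm uses very little about wavelets, and it is shorter to describe it without them. Let $(f_k)$ be a countable family of Borel functions on $\mathbb R^d$ such that

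$$M_k:=\int f_k^+=\int f_k^->0,\qquad \sum_kM_k<\infty.\tag{2}$$

Define the integrable functions

$$\hat h=\sum_kf_k,\qquad H=\sum_kf_k^-.$$

Then $\int\hat h=0$, and $\sum_kf_k^+=H+\hat h$ almost everywhere.

For WMC, the $f_k$ are the non-zero terms $\tilde h_{ji}\psi_{ji}$. When all of them are used, (1) gives both (2) and $\hat h=h$ a.e.

### 3.1 The sWMC algorithm

**Step s0:** Draw $x$ from the density $g_0/c_g$, and set the clock $s$ to $0$.

**Step s1:** If $g_0(x)=g_1(x)=0$, or if $g_0(x)=0$ and $s=0$, go straight to Step s2. Otherwise wait at $x$, from time $s$, for a departure with hazard rate

$$\lambda_t(x)=H(x)/g_t(x).$$

If there is no departure before time 1, stop and return $Y=x$. If there is one, advance $s$ to the departure time.

**Step s2:** Choose $k$ with probability $f_k^-(x)/H(x)$.

**Step s3:** Replace $x$ by a draw from the density $f_k^+/M_k$, and go to Step s1.

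With $f_k=\tilde h_{ji}\psi_{ji}$, this is the algorithm in Sect. 5.1 of GCB, whose equation (35) samples the departure time by inversion.

We say that a run *fails* if it never stops, or if it meets an undefined instruction. The latter happens when $H(x)=\infty$, or when $H(x)=0$ at Step s2. The event $\{Y\in B\}$ means that the run does not fail and returns a point of $B$. We do not assume that failure has probability zero.

### 3.2 Proof of principle of sWMC

**Theorem 1** *Suppose that $g_0$ and $g_1$ have the same integral $c_g\in(0,\infty)$ and that (2) holds. Then, for every Borel set $B\subseteq\mathbb R^d$,*

$$\left|\Pr(Y\in B)-\frac1{c_g}\int_Bg_1\right|\le\frac{\|h-\hat h\|_1}{2c_g}.\tag{3}$$

*In particular, if $\hat h=h$ a.e., then sWMC almost surely stops after finitely many jumps, and $Y$ has density $g_1/c_g$.*

*Proof* For $0\le s<1$, let $u_s(x)$ and $v_s(x)$ be the probabilities of $\{Y\in B\}$ for a run that enters Step s1 and Step s2, respectively, at time $s$ and position $x$. Both take values in $[0,1]$. They are jointly Borel in $(s,x)$, being absorption probabilities of a Markov chain with a Borel kernel.

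*Jumping.* Wherever $H(x)<\infty$, Steps s2 and s3 give

$$H(x)v_s(x)=\sum_k\frac{f_k^-(x)}{M_k}\int f_k^+u_s .$$

Integrating over $x$, and using $\int f_k^-=M_k$, we obtain

$$\int Hv_s=\sum_k\int f_k^+u_s=\int(H+\hat h)\,u_s.\tag{4}$$

*Waiting.* Fix $x$ with $H(x)<\infty$, and drop it from the notation. We claim that

$$g_1\mathbb I_B-g_0u_0=\int_0^1\{hu_s+H(u_s-v_s)\}\,ds.\tag{5}$$

If $g_0=g_1=0$, then $h=0$ and $u_s=v_s$, so both sides vanish. Otherwise $g_s>0$ for $0<s<1$. Put $S(s)=\exp(-\int_{1/2}^s\lambda_t\,dt)$. Conditioning on the departure time in Step s1 gives, for $0<s<1$,

$$S(s)u_s=S(1)\mathbb I_B+\int_s^1S(t)\lambda_tv_t\,dt.\tag{6}$$

Hence $u_s$ is locally absolutely continuous on $(0,1)$, with $\partial_su_s=\lambda_s(u_s-v_s)$ a.e. Since $g_s\lambda_s=H$, the product rule gives

$$\partial_s(g_su_s)=hu_s+H(u_s-v_s).$$

This integrates to (5), because $g_su_s$ tends to $g_0u_0$ as $s\downarrow0$ and to $g_1\mathbb I_B$ as $s\uparrow1$. Indeed, at an endpoint where $g$ is positive, $\lambda$ is bounded nearby, and (6) extends continuously to that endpoint. At an endpoint where $g$ vanishes, the limit is zero because $0\le u_s\le1$.

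*Conclusion.* The integrand in (5) is bounded in absolute value by $|h|+H\in L_1$. We may therefore integrate (5) over $x$, exchange the integrals and substitute (4). As $\int g_0u_0=c_g\Pr(Y\in B)$, the result is

$$\int_Bg_1-c_g\Pr(Y\in B)=\int_0^1\!\!\int(h-\hat h)\,u_s\,dx\,ds.\tag{7}$$

Since $\int(h-\hat h)=0$, we may replace $u_s$ here by $u_s-\frac12$, which proves (3). If $\hat h=h$ a.e., the choice $B=\mathbb R^d$ shows that failure has probability zero. $\square$

### 3.3 Remarks on sWMC

Equation (6) holds even for a process that can explode, because an explosive run simply contributes nothing to $u$ or $v$. What excludes explosion is the integrability of $H$, which allows the terms $\int Hu_s$ to cancel in (7). This is why the minimal solution, the domination and the jump count of Georgii and Tumulka (2005) are not needed. Their longer argument does give a bound on the expected number of jumps, which we do not pursue.

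The two auxiliary algorithms of GCB play no part in the proof, but their correctness follows from the calculation in (4). Suppose that $\hat h=h$, and that a particle has unnormalised density $p\ge\delta H$. If it performs Steps s2–s3 once with probability $\delta H/p$, its density becomes

$$p-\delta H+\delta(H+h)=p+\delta h.$$

Taking $\delta=1$ and $p=g_0$ gives Lemma 1 of GCB. Taking $\delta=1/n$ and $p=g_t+\delta H$, for $t=0,\delta,\dots,1-\delta$ in turn, gives their Lemma 2.

## 4 Range of scales

We now take $d=1$ and keep only the scales $j_0\le j\le j_1$, so that $\hat h$ becomes

$$\hat h_{j_0,j_1}=\sum_{j=j_0}^{j_1}\sum_{i\in\mathbb Z}\tilde h_{ji}\psi_{ji}.$$

### 4.1 Geometric convergence

**Theorem 2** *Assume (i)–(vi). Let $0<\theta\le1$ with $\theta<s_h-1$. Let $m\in\{1,\dots,r_\psi\}$ be such that the bound in (vi) holds for all $0\le\ell\le m$. Then (1) holds, and there is a constant $C$ such that, for all $j_0\le j_1$,*

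$$\|h-\hat h_{j_0,j_1}\|_1\le C\,(2^{\theta j_0}+2^{-mj_1}).\tag{8}$$

The proof is in the Appendix. The value $m=1$ is always allowed. So is $\theta=1-s_h^{-1}$, which gives the coarse-scale rate of GCB, and larger values of $\theta$ improve on that rate.

**Corollary 3** *Under the assumptions of Theorem 2, the following hold.*

*(a) With all scales, sWMC stops almost surely and returns a sample from $g_1/c_g$.*

*(b) With the scales $j_0\le j\le j_1$, for every Borel set $B$,*

$$\left|\Pr(Y\in B)-\frac1{c_g}\int_Bg_1\right|\le\frac{C}{2c_g}\,(2^{\theta j_0}+2^{-mj_1}).$$

*The same quantity bounds the probability of failure.*

*(c) Suppose that $g_0+\hat h_{j_0,j_1}\ge0$, and that this function also replaces $g_1$ in Step s1. Then the truncated algorithm stops almost surely, and $Y$ has density $(g_0+\hat h_{j_0,j_1})/c_g$.*

*Proof* By Theorem 2, condition (2) holds for the full family of terms, and hence for every subfamily. Part (a) is then Theorem 1. Part (b) combines (3) and (8), with $B=\mathbb R$ for the last assertion. Part (c) is Theorem 1 for the target $g_0+\hat h_{j_0,j_1}$, whose integral is $c_g$. $\square$

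Part (c) is the description of the truncated output in Sect. 7.3 of GCB. Part (b) applies even when $g_0+\hat h_{j_0,j_1}$ takes negative values.

### 4.2 A pathological example

The main text of GCB states the fine-scale rate $2^{-r_\psi}$ under (i)–(vi). We have not had access to the appendix in which they prove it. Theorem 2 gives this rate when (vi) is imposed on $r_\psi$ derivatives. With (vi) as printed, the rate is false for $r_\psi\ge2$, as we now show.

Define

$$w_j(x)=\sum_{i=0}^{2^j-1}\psi(2^jx-i),\qquad h=\sum_{j\ge1}j^{-2}2^{-j}w_j.$$

The $w_j$ are orthonormal, have integral zero and vanish outside $[0,a+1]$. They satisfy $|w_j|\le aC_\psi$ and $|w_j'|\le aC_\psi2^j$. Thus $h$ is continuously differentiable with compact support, and it satisfies (v) and (vi). It is the difference of the densities $g_1=h^+$ and $g_0=h^-$.

For $j=j_1+1\ge1$, the function $w_j$ is orthogonal to $\hat h_{j_0,j_1}$. Therefore

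$$aC_\psi\|h-\hat h_{j_0,j_1}\|_1\ge\int(h-\hat h_{j_0,j_1})\,w_j=j^{-2}2^{-j}.$$

So under (i)–(vi) alone, no geometric rate faster than $2^{-1}$ per level is possible, and Theorem 2 attains that rate.

## 5 Multiple dimensions

Theorem 1 was proved on $\mathbb R^d$. It therefore covers the multivariate algorithm of GCB, in which each $f_k$ is a multiple of a product $\psi_{j_1i_1}(x_1)\cdots\psi_{j_di_d}(x_d)$. That algorithm is exact whenever this expansion converges to $h$ absolutely in $L_1$.

For $d\ge2$ this hypothesis is restrictive. Each product integrates to zero in $x_1$, so every $\hat h$ built from such products satisfies

$$\|h-\hat h\|_1\ge\left\|\int h\,dx_1\right\|_{L_1(\mathbb R^{d-1})},$$

and likewise for the other coordinates. Convergence in $L_1$ thus forces $g_0$ and $g_1$ to have the same $(d-1)$-dimensional marginals, and Theorem 2 does not extend to this basis for general $h$. Theorem 1 itself accepts any family satisfying (2), including families drawn from the usual multivariate basis that also uses father wavelets.

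## 6 Conclusions

For densities with equal normalising constants and a family of terms satisfying (2), identity (7) expresses the error of sWMC as the omitted part of $h$ integrated against a probability. When nothing is omitted, it gives termination and exactness together. In one dimension, under (i)–(vi), two coefficient estimates turn it into a geometric error bound for the truncated sampler. We have not considered the effect of estimating the normalising constants or of drawing fresh estimates of the coefficients during a run.

## Appendix: Proof of Theorem 2

The terms at scale $j$ have total $L_1$ norm $\|\psi\|_1b_j$, where

$$b_j=2^{-j/2}\sum_i|\tilde h_{ji}|=\sum_i\left|\int h(x)\,\psi(2^jx-i)\,dx\right|.$$

We bound $b_j$ in two ways, each valid for every $j\in\mathbb Z$.

*Coarse scales.* By (v), we may replace $\psi(2^jx-i)$ by $\psi(2^jx-i)-\psi(-i)$. For each $x$, by (i), at most $2a$ of these differences are non-zero. By (iii), each is at most $2C_\psi\min(1,2^j|x|)\le2C_\psi(2^j|x|)^\theta$ in absolute value. Hence

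$$b_j\le4aC_\psi\,2^{\theta j}\int|x|^\theta|h(x)|\,dx,\tag{9}$$

and the integral is finite because $\theta<s_h-1$.

*Fine scales.* Let

$$\Psi(x)=\int_{-\infty}^x\frac{(x-y)^{m-1}}{(m-1)!}\,\psi(y)\,dy.$$

Then $\Psi^{(m)}=\psi$ and, by (i) and (ii), $\Psi$ vanishes outside $(0,a)$. Integrating by parts $m$ times gives

$$b_j=2^{-mj}\sum_i\left|\int h^{(m)}(x)\,\Psi(2^jx-i)\,dx\right|\le a\|\Psi\|_\infty\|h^{(m)}\|_1\,2^{-mj}.\tag{10}$$

Using (9) for $j<0$ and (10) for $j\ge0$, we get $\sum_jb_j<\infty$. The expansion therefore converges absolutely in $L_1$. By (vi) we have $h\in L_2$, so by (iv) the expansion also converges to $h$ in $L_2$. The two limits agree almost everywhere, which proves (1). Finally,

$$\|h-\hat h_{j_0,j_1}\|_1\le\|\psi\|_1\Big(\sum_{j<j_0}b_j+\sum_{j>j_1}b_j\Big).$$

Applying (9) to the first sum and (10) to the second gives (8). $\square$
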